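# A Short Proof of the Value Bound for the Expected-Length Model of Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expected-Length Model (ELM) discounts an option by its mean duration, while the Multi-Time Model (MTM) uses the whole distribution of durations. Abel, Winder, desJardins and Littman bounded the difference between the two induced value functions in stochastic shortest path problems, by way of separate estimates for transitions and rewards. We prove their bound in a few lines, with the same constants and with neither estimate: both values lie in an interval that is no longer than the bound. The published statement has a parameter $\tau$ and a confidence level. We show that the inequality holds with certainty on an explicit range of $\tau$, and that for every $\tau>1$ it holds with the stated confidence over the execution of the option. An example shows that the condition defining the first range is sharp.

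## 1 Introduction

Planning with options [Sutton *et al.*, 1999] requires a model of where each option ends and how much discounting occurs on the way. MTM [Precup and Sutton, 1998] records this exactly. ELM [Abel *et al.*, 2019] keeps only the distribution of the final state and the mean duration. The main theorem of Abel *et al.* bounds the resulting change in the value of a policy.

Their argument has three stages. It bounds the difference between the transition models, transfers that bound to the reward models, and converts the two model errors into a value error.

We remove all three stages. The proof, given in full in Appendix A, uses the following facts: values lie in $[0,1]$, a weighted average is at least its smallest term, and $3>e$. One application of Chebyshev's inequality supplies the confidence level. The proof has no sum over durations, no geometric tail estimate, and no simulation lemma or other propagation of errors.

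Two short complements, neither used in that proof, describe the reach of the result. Proposition 1 shows that the inequality between expected values cannot be asserted for every $\tau$. Theorem 2 gives a different bound that vanishes when durations are deterministic.

## 2 Background

We consider a finite Markov decision process with discount $\gamma\in(0,1)$ and finitely many options. An option has an initiation set, a policy, and a probability $\beta(s)$ of stopping on arrival in each state $s$.

Fix a policy $\pi$ over options and a state $s$. Let $O$ be the option chosen in $s$, let $K\ge1$ be its duration, and let $S'$ be the state where it stops. Write $\mu_{s,o}$ and $\sigma^2_{s,o}$ for the mean and variance of $K$ given $O=o$.

**Definition 1 (MTM and ELM).** *The two transition models are*
$$T_\gamma(s'\mid s,o)=\mathbb E\big[\gamma^K\mathbf 1\{S'=s'\}\mid s,o\big],\qquad T_\mu(s'\mid s,o)=\gamma^{\mu_{s,o}}\Pr(S'=s'\mid s,o).$$

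**Definition 2 (SSP).** *In a stochastic shortest path problem (SSP), the only reward is $R_{\max}=1$, collected at a goal state $s_g$ that ends the episode. The option reward models are $R_\gamma(s,o)=T_\gamma(s_g\mid s,o)$ and $R_\mu(s,o)=T_\mu(s_g\mid s,o)$.*

This is the goal-reward setting behind Equation 6 of Abel *et al.*, which equates the reward error with the transition error at the goal. Remark 3 treats other reward conventions.

With the boundary value $V_\gamma(s_g)=V_\mu(s_g)=1$, the values of $\pi$ at the other states are defined by the Bellman equations
$$V_\gamma(s)=\mathbb E\big[\gamma^K\,V_\gamma(S')\big],\qquad V_\mu(s)=\mathbb E\big[\gamma^{\mu_{s,O}}\,V_\mu(S')\big].\tag{1}$$
Both Bellman operators are $\gamma$-contractions that preserve $[0,1]$-valued functions, so both solutions take values in $[0,1]$. They agree at the goal, and we take $s\ne s_g$ from now on.

## 3 The Value Bound

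Let $\mu$ and $\sigma^2$ be the mean and variance of the duration of the option chosen in $s$. If $\pi$ randomizes, take the least mean and the greatest variance among the options it may choose there. For $\tau>1$ and a lower bound $\beta_{\min}$ on the stopping probabilities, put
$$g=\gamma^\mu,\qquad \varepsilon=\gamma^{\mu-\tau}(2\tau+1)e^{-\beta_{\min}},\qquad \delta=\sigma^2/\tau^2.$$
Theorem 1 of Abel *et al.* asserts that, for some real $\tau>1$ and with probability $1-\delta$,
$$|V_\gamma(s)-V_\mu(s)|\;\le\;B:=\frac{\varepsilon(1-g)+g\frac{\varepsilon}{2}R_{\max}}{(1-g)\left(1-g+g\frac{\varepsilon}{2}\right)}.\tag{2}$$

### 3.1 Main Idea

Whatever happens after the first option is worth at most $1$. The discount incurred during that option therefore bounds the entire value. This discount is at most $\gamma^\mu$ under ELM, and it is $\gamma^K$ under MTM. Unless the option stops unusually early, both numbers are at most $B$. Two numbers in $[0,B]$ differ by at most $B$, so the models never need to be compared.

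### 3.2 Intuition

Only early stopping can obstruct this argument. The following example isolates it.

**Example 1.** *Place $n+1$ states on a directed cycle and add a goal. The action* step *moves one position along the cycle. The action* try *reaches the goal with probability $1/10$ and otherwise moves one position. In state $i$, the policy starts an option $o_i$ that plays* try *at $i$ and* step *elsewhere. This option stops surely at the goal and on returning to $i$. At any other state it stops with probability $\beta_{\min}=n^{-2}$.*

For large $n$, the mean duration is about $0.9n$, so ELM assigns almost no value to any state. About nine executions in ten are long and are indeed worth almost nothing. The tenth reaches the goal at once, which makes the MTM value at least $\gamma/10$. Thus ELM can match most executions while missing their average.

### 3.3 Reading the Guarantee

Neither side of (2) is random, so the probability in the published statement needs an interpretation. We prove the statement in two senses.

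1. *For some $\tau$, as printed.* Inequality (2) holds outright, and hence with any confidence.
2. *For every $\tau$, with probability taken over the option's execution.* This is the randomness that $\sigma^2$ measures. The MTM value of an execution is
$$G=\gamma^K\,V_\gamma(S'),\qquad\text{with}\qquad \mathbb E[G]=V_\gamma(s).$$

One might also ask for (2) to hold outright whenever $\delta<1$. Proposition 1 shows that this strengthening is false.

### 3.4 Analysis

We use the hypotheses of Abel *et al.* The proofs of the theorems and the proposition appear in the appendices.

**Assumption 1.** *The decision process is an SSP.*

**Assumption 2.** *Each option has $\beta(s)\ge\beta_{\min}$ at all states, where $0<\beta_{\min}\le1$.*

In the proof of Theorem 1, the lower bound on $\beta$ serves only to make $\mu$ and $\sigma^2$ finite.

**Theorem 1.** *The bound of Abel et al. holds in both senses of Section 3.3.*

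*Precisely, under Assumptions 1 and 2, for every policy over options, every state $s\neq s_g$, and every $\tau>1$:*

*(a) If $\varepsilon\ge\mathbb E[\gamma^K]$, then $|V_\gamma(s)-V_\mu(s)|\le B$. The condition holds whenever $\tau\ge\mu-1$. In particular, a single $\tau$ makes (2) hold with certainty for all policies and states.*

*(b) With no further condition on $\tau$, we have $|G-V_\mu(s)|\le B$ with probability at least $1-\delta$.*

**Remark 1 (Range of $\tau$).** In two natural cases, part (a) alone covers every $\tau>1$ with $\delta<1$.

First, suppose that an option's mean duration $m$ is the same from all non-goal states, as the original notation $\mu_{k,o}$ may suggest. If $q(s)$ is the probability of continuing after one step from $s$, then $m=1+q(s)m$. So $q$ is constant and the duration is geometric, with variance $m(m-1)\geq(m-1)^2$. Hence $\delta<1$ forces $\tau>\sigma\ge\mu-1$.

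Second, suppose that $\gamma=0.99$, as in the experiments of Abel *et al.*, and that $\mu\le100$. Assumption 2 gives $\mu\le1/\beta_{\min}$, so
$$\ln\varepsilon\ge\ln3+(\mu-1)\ln\gamma-1/\mu.$$
The right side is concave in $\mu$ and positive at $\mu=1$ and $\mu=100$. Hence $\varepsilon>1$.

**Remark 2 (Conditioning and truncation).** The proof of (b) places $V_\mu(s)$ in $[0,B]$, and places $G$ there on the event $K\ge\mu-\tau$. For any sub-event $W$ of positive probability, the bound therefore also holds with $G$ replaced by $\mathbb E[G\mid W]$ or by $\mathbb E[G\mathbf 1_W]$. This covers an MTM restricted to the durations $|K-\mu|\le\tau$. Later options may be restricted too, since continuation values remain in $[0,1]$. Averaging (b) also gives $|V_\gamma(s)-V_\mu(s)|\le B+\delta$ for every $\tau>1$.

**Remark 3 (Reward conventions).** Equation 2 of Abel *et al.* discounts the last reward of an option by $\gamma^{K-1}$, whereas their Equation 6 requires $\gamma^K$. Under the former convention $G\le\gamma^{K-1}$. The same proof then gives (a) whenever $\varepsilon\ge\mathbb E[\gamma^{K-1}]$, and gives (b) whenever $\gamma\ge e/3$.

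The printed statement, for some $\tau$, holds under either convention, even with several terminal states whose rewards lie in $[-R_{\max},R_{\max}]$ for an arbitrary $R_{\max}$. In that setting $|V_\gamma(s)|\le R_{\max}$ and $|V_\mu(s)|\le gR_{\max}$. Once $\tau$ is large enough that $\varepsilon\ge R_{\max}$, inequality (3) of Appendix A gives
$$B\ge R_{\max}/(1-g)\ge(1+g)R_{\max}\ge|V_\gamma(s)-V_\mu(s)|.$$

**Proposition 1.** *The condition in Theorem 1(a) cannot be relaxed by any constant factor.*

*Precisely, fix $\gamma,\lambda\in(0,1)$. In Example 1 with $n$ large, there is a $\tau>1$ such that $\delta<1/4$ and $\varepsilon=\lambda\,\mathbb E[\gamma^K]$, but (2) fails at every non-goal state.*

The proof of Theorem 1 also shows that $B$ is never smaller than $V_\mu(s)$ itself, even when the two models coincide. A separate short argument gives a bound that does shrink with the variance.

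**Theorem 2.** *The value error of ELM is at most half the largest coefficient of variation of an option's duration.*

*Precisely, under Assumptions 1 and 2, for every policy over options and every $\gamma\in(0,1)$,*
$$\max_s|V_\gamma(s)-V_\mu(s)|\;\le\;\rho:=\max_{s,o}\frac{\sigma_{s,o}}{2\mu_{s,o}},$$
*where $(s,o)$ ranges over the state–option pairs that the policy may use.*

## 4 Related Work

ELM, the bound (2), and the use of Chebyshev's inequality on the duration are due to Abel *et al.* [2019]. The material also appears in Chapter 7 of Abel [2020]. We know of no independent proof. As we recall it, the original argument restricts the MTM sum to the Chebyshev window and finishes with a simulation lemma of Strehl *et al.* [2009]. We did not have the text of those proofs at hand, and none of our arguments depends on that recollection.

Simulation lemmas, which turn model error into value error, go back to Kearns and Singh [2002]. Lobel and Parr [2024] prove a tight version by tracking the overlap of state distributions. With discount $g$ and both model errors equal to $\varepsilon$, their bound is exactly $B$. No such lemma is needed here because this particular $\varepsilon$ exceeds $g$.

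The last step in the proof of Theorem 2 is the standard simulation-lemma recursion. A related estimate, for a single backup with a fixed discount in place of a random one, is Proposition A.8 of Wang *et al.* [2026].

## 5 Conclusion

The value bound for ELM follows from the discount incurred by the first option alone. This observation replaces both model-error lemmas and the passage from model error to value error. It also gives a sharp sufficient condition for the bound to hold between expected values. Our arguments rely on reward being collected only once, and they do not address problems with rewards along the way.

## Appendix A: Proof of Theorem 1

By its definition, $(1-g)B$ is the weighted average of $\varepsilon$ and $R_{\max}$ with weights proportional to $1-g$ and $g\varepsilon/2$. Hence
$$(1-g)B\ge\min\{\varepsilon,R_{\max}\},\tag{3}$$
and so $B\ge c:=\min\{\varepsilon,1\}$. Also $\varepsilon\ge\gamma^{\mu-\tau}$, because $2\tau+1>3>e^{\beta_{\min}}$.

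Since values lie in $[0,1]$, (1) gives
$$0\le V_\mu(s)\le\gamma^\mu\le c\qquad\text{and}\qquad 0\le G\le\gamma^K\le\gamma.$$
Thus every number in $[0,c]$ is within $B$ of $V_\mu(s)$.

(a) If $\mathbb E[\gamma^K]\le\varepsilon$, then $V_\gamma(s)=\mathbb E[G]$ lies in $[0,c]$. If $\tau\ge\mu-1$, the condition holds because $\mathbb E[\gamma^K]\le\gamma\le\gamma^{\mu-\tau}\le\varepsilon$.

(b) If $K\ge\mu-\tau$, then $\gamma^K\le\varepsilon$, so $G$ lies in $[0,c]$. Whichever option is chosen, Chebyshev's inequality bounds the probability of $K<\mu-\tau$ by $\sigma^2/\tau^2=\delta$. ∎

## Appendix B: Proofs of the Complements

**Proof of Proposition 1.** By symmetry, all options in Example 1 have the same duration distribution, and $K\le n+1$ always. With probability $1/10$, the option reaches the goal with $K=1$. With probability at least $9/10-1/n$, it completes the cycle with $K=n+1$. As $n\to\infty$, it follows that
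$$\mu/n\to0.9,\qquad \sigma/n\to0.3,\qquad \mathbb E[\gamma^K]\to\gamma/10,\qquad g\to0.$$

At $\tau=0.7n$ we have $\delta\to9/49<1/4$ and $\varepsilon\to0$. As $\tau$ grows, $\delta$ decreases and $\varepsilon$ increases continuously without bound. For large $n$ we can therefore raise $\tau$ until $\varepsilon=\lambda\,\mathbb E[\gamma^K]$, keeping $\delta<1/4$. With this choice $B\to\lambda\gamma/10$, whereas
$$V_\gamma(s)-V_\mu(s)\ge\gamma/10-g\to\gamma/10.$$
So (2) fails for all large $n$. ∎

**Proof of Theorem 2.** Condition on a pair $(s,o)$ and write $m=\mu_{s,o}$. The function $x\mapsto\gamma^x$ is convex and decreasing. Among its chords from $m$ to points $x\ge0$, the steepest is therefore the chord to $0$. Since $0\le V_\gamma\le1$,
$$-\frac{1-\gamma^m}{m}(K-m)_+\;\le\;(\gamma^K-\gamma^m)V_\gamma(S')\;\le\;\frac{1-\gamma^m}{m}(m-K)_+.$$
Each of the two positive parts has expectation $\frac12\mathbb E|K-m|\le\sigma_{s,o}/2$. The expectation of the middle term thus has absolute value at most $(1-\gamma^m)\rho$.

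Now let $s$ be a non-goal state at which $|V_\gamma-V_\mu|$ attains its maximum $D$. Subtracting the equations in (1) gives
$$V_\gamma(s)-V_\mu(s)=\mathbb E\big[(\gamma^K-\gamma^{\mu_{s,O}})V_\gamma(S')\big]+\mathbb E\big[\gamma^{\mu_{s,O}}\big(V_\gamma(S')-V_\mu(S')\big)\big].$$
With $h=\mathbb E[\gamma^{\mu_{s,O}}]<1$, this yields $D\le(1-h)\rho+hD$, and so $D\le\rho$. ∎
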